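\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\mh{\widehat m}
\def\mt{\widetilde m}
\def\F{\mathbb F_2}

\title{Choosing the Number of Nearest Neighbors under Complex Survey Designs:\\ Inclusion Probabilities of Order Four Suffice, Those of Order Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the number of neighbors of the $k$-nearest neighbor regressor can be chosen from survey data. Under a condition on inclusion probabilities of order at most four, a rule based on the sample alone attains the minimax rate of independent data simultaneously over all H\"older classes of exponent at most one. A second rule, which uses the covariates on the frame, satisfies an oracle inequality with leading constant tending to one. The design may be informative and the sampling fraction is arbitrary. Order four cannot be lowered. We construct non-informative designs of fixed size whose inclusion probabilities of orders one, two and three are exactly those of simple random sampling, and under which every estimator pays a power of the sample size for not knowing the smoothness. We determine that power. In the worst case over such designs, no estimator improves on a number of neighbors fixed in advance by more than a logarithmic factor.
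\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) regressor estimates a regression function by a local average of $k$ observations. Its accuracy depends on $k$, and the best $k$ depends on the unknown smoothness of the function. In applications, $k$ is therefore chosen from the data.

For independent and identically distributed (i.i.d.) data, this choice is well understood. Stone (1977, 1982) establishes consistency and the minimax rates; see also Biau and Devroye (2015). Li (1987) shows that Mallows' criterion and cross-validation are asymptotically as good as the best $k$. Baraud (2000) treats model selection when the errors have few moments. Lepski (1990) and Goldenshluger and Lepski (2011) choose smoothing parameters by pairwise comparisons. In this literature, unknown smoothness costs at most a constant factor in integrated squared error, and a logarithmic factor at a point (Lepski, 1990; Brown and Low, 1996).

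Survey data are not i.i.d. They are selected with unequal probabilities and dependent membership indicators, and asymptotic results are usually stated through inclusion probabilities of low order. Orders one and two determine the variance of every Horvitz--Thompson estimator. For this reason, designs that share these two orders with simple random sampling without replacement (srswor) have long been proposed as substitutes for it (Chakrabarti, 1963; Wynn, 1977). Breidt and Opsomer (2000) and Boistard et al.\ (2017) use conditions of order four for variance estimation and for functional limit theorems.

Hasler (2026), following the work of Toth and Eltinge (2011) on regression trees, studies the survey weighted $k$-NN regressor for a deterministic sequence $k_n$. Her conditions on the inclusion probabilities are of orders one and two. She leaves the data-driven choice of $k$ open. Several related methods exist. Opsomer and Miller (2005) propose a design-based cross-validation criterion for the bandwidth of an estimator of a total. Wieczorek et al.\ (2022) build cross-validation folds that respect the design. An et al.\ (2026) study variable selection for linear regression imputation, and Zhang et al.\ (2026) remove the design bias of $k$-NN predictions of a total for a given $k$. We know of no oracle inequality for the choice of $k$ under conditions on inclusion probabilities, and of no result showing that some designs rule one out.

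We prove both, and the dividing line lies between orders three and four. Under a condition of order four, $k$ can be chosen at no cost in the rate (Theorem~\ref{t1}), and with an oracle constant tending to one (Theorem~\ref{t2}). In contrast, there are designs that agree with srswor up to order three and under which no estimator adapts to the smoothness, even if the design and all design variables are known (Theorem~\ref{t3}). With $d$ covariates and sample size $n$, the price of adaptation over the H\"older classes is $n^{1/(d+2)^2}$ at orders two and three, up to a logarithmic factor that disappears for small sampling fractions. It is bounded at order four (Corollary~\ref{cor}). This differs from the familiar failure of cross-validation under correlated errors (Opsomer et al., 2001), since here all variances and covariances of linear statistics are those of srswor.

Some of our tools are borrowed. The first selection rule is of Goldenshluger--Lepski type. The control of quadratic forms by four-wise independence is familiar from Alon et al.\ (1999). The lower bound combines the standard linear construction of three-wise independent bits (Alon et al., 1986) with the bent functions of Rothaus (1976). Worst-case analysis under a known design is also the viewpoint of Chen et al.\ (2020).

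Section~\ref{s2} fixes the notation and Section~\ref{s3} defines the estimators and the two rules. Section~\ref{s4} lists and discusses the conditions. Section~\ref{s5} states and proves the main results, using technical statements proved in the Appendix. Section~\ref{s6} describes what remains open.

\section{Context and Notation}\label{s2}

The population is $U=\{1,\dots,N\}$. The vectors $(X_i,Y_i,Z_i)$ of covariates, survey variable and design variables are i.i.d.\ under a superpopulation model $\xi$. The target is $m(x)=\E_\xi(Y\mid X=x)$, and $e_i=Y_i-m(X_i)$.

A sample $S$ is drawn with a design $p$, which may depend on all population values, including the $Y_i$. We write $\E_p$ for the expectation given the population and $\E=\E_\xi\E_p$. The inclusion probabilities of order $r$ are the probabilities that $S$ contains $r$ given units. Let $I_i$ be the membership indicators, $\pi_i=\E_pI_i$ and $\pi_{ij}=\E_pI_iI_j$, so that $\pi_{ii}=\pi_i$. The expected sample size $n=\sum_i\pi_i$ is non-random, and $f=n/N$. Put
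\[
w_i=\frac{I_i}{\pi_i},\qquad \eta_i=w_i-1,\qquad
\Delta_{ij}=\E_p\eta_i\eta_j=\frac{\pi_{ij}}{\pi_i\pi_j}-1,\qquad
\zeta_{ij}=\frac{I_iI_j}{\pi_{ij}}-1-\eta_i-\eta_j .
\]

We measure integrated error, with one of the norms
\[
\|g\|_2^2=\int_{[0,1]^d}g(x)^2dx,\qquad \|g\|_U^2=\frac1N\sum_{i\in U}g(X_i)^2 .
\]
The second norm and its inner product $\langle\cdot,\cdot\rangle_U$ also apply to vectors indexed by $U$, such as $Y$, $e$ and $m=(m(X_i))_i$. The Euclidean norm is $|\cdot|$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$, $N$ or $k$. All results are stated for $n$ larger than such a constant.

\section{$k$-Nearest Neighbors Estimators and Selection Rules}\label{s3}

Order the units by their distance to $x$, breaking ties by label. Let $S_k(x)$ consist of the first $k$ sampled units. The estimator of Hasler (2026) is
\[
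\mh_k(x)=\sum_{i\in S_k(x)}w_iY_i\Big/\sum_{i\in S_k(x)}w_i .
\]
We also use $\mt_K(x)$, the same weighted mean over the shortest initial list of sampled units whose weights add up to at least $K$. It estimates the mean of the $K$ nearest population units. When all $\pi_i$ are equal, $\mt_K=\mh_{\lceil fK\rceil}$. Both estimators use the whole sample if it is too small, and equal $1/2$ if it is empty.

\paragraph{A rule based on the sample.} Let $\mathcal K_1$ be the set of powers of two in $[\log n,n]$. For a constant $\kappa>0$, let $\widehat k$ minimize $A(k)+\kappa/k$ over $\mathcal K_1$, where
\[
A(k)=\max_{k'\in\mathcal K_1,\;k'\le k}\left(\|\mh_k-\mh_{k'}\|_2^2-\frac\kappa{k'}\right)_+ .
\]
Apart from $n$, this rule uses only $(X_i,Y_i,\pi_i)$ for $i\in S$.

\paragraph{A rule based on the frame.} Suppose that the $X_i$ and the $\pi_{ij}$ are known on $U$. Let $H=H_K$ be the matrix with $H_{ij}=1/K$ if $j$ is one of the $K$ units of $U\setminus\{i\}$ nearest to $X_i$, and $H_{ij}=0$ otherwise. Let $h_i^\top$ be its $i$-th row, and put
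\[
P_i={\rm diag}(h_i)-h_ih_i^\top,\qquad D=\sum_{i\in U}P_i\Delta P_i,\qquad G=H^\top H-H-H^\top .
\]
Then $N^{-1}Y^\top GY=\|Y-HY\|_U^2-\|Y\|_U^2$ is the leave-one-out criterion of a census, up to a term free of $K$. The quantity $N^{-1}Y^\top DY$ is the linearized design variance of $\mt_K$. A design-unbiased estimator of their sum is
\[
\Gamma(K)=\frac1N\sum_{j,l\in S}(G+D)_{jl}\frac{Y_jY_l}{\pi_{jl}} .
\]
Let $\mathcal K_2$ be a fixed set of at most $(\log n)^3$ integers in $[f^{-1}\log n,N-1]$ that contains all powers of two in this interval. Put $\delta=1/\log n$, and let $\widehat K$ minimize $\Gamma(K)+\delta/(fK)$ over $\mathcal K_2$. This rule has no constant to calibrate.

\section{Conditions}\label{s4}

The conditions below are required to hold with $\xi$-probability one, for a constant $\Lambda\ge1$.

\begin{enumerate}[({C}1):]
\item $X\in[0,1]^d$, $Y\in[0,1]$, and the law of $X$ has no atom.
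\item $|m(x)-m(x')|\le L|x-x'|^\alpha$ on $[0,1]^d$, for some $L\ge0$ and $\alpha\in(0,1]$.
\item $f/\Lambda\le\pi_i\le\Lambda f$ and $\pi_{ij}\ge f^2/\Lambda$ for all $i,j$.
\item $\sum_{j\in U}|\Delta_{ij}|\le\Lambda/f$ for all $i$.
\item $\E_p\big(\sum_{i\ne j}a_{ij}\zeta_{ij}\big)^2\le\Lambda\sum_{i\ne j}a_{ij}^2/\pi_{ij}$ for every symmetric array $(a_{ij})$.
\item $X$ has a density that is at least $1/\Lambda$ on $[0,1]^d$.
\end{enumerate}

Neither rule uses $L$ or $\alpha$. Condition (C6) is not needed for the second rule.

Conditions (C3) and (C4) are of order two. Given (C3), Condition (C4) follows from the bound $\max_{i\ne j}|\Delta_{ij}|=O(1/n)$ assumed by Hasler (2026). We do not use her conditions on the sampling fraction, on non-informativeness, on the size of the neighborhoods, or on the law of the sample given the nearest neighbor partition.

Condition (C5) is the only one that involves orders three and four. These probabilities never have to be computed in order to apply the rules. Proposition~\ref{pdes} in the Appendix shows that (C4) and (C5) follow from (C3) and the bounds
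\begin{equation}\label{blr}
|\E_p\eta_i\eta_j|\le \frac Cn,\qquad |\E_p\eta_i\eta_j\eta_l|\le\frac Cn,\qquad |\E_p\eta_i\eta_j\eta_l\eta_r|\le\frac C{n^2}
\end{equation}
for distinct indices. These are the correlation conditions of Boistard et al.\ (2017). They are trivial for Poisson sampling. For srswor with $n\ge2$, a product of $r\le4$ distinct $w_i$ has expectation
\[
\prod_{s<r}\frac{1-s/n}{1-s/N}=1-\binom r2\Big(\frac1n-\frac1N\Big)+O(n^{-2}).
\]
Taking finite differences in $r$ gives \eqref{blr}. Hence every design that agrees with srswor up to order four satisfies (C3) to (C5) with an absolute constant $\Lambda$.

Proposition~\ref{pdes} also covers stratification and clustering. The conditions hold for stratified srswor with any number of strata, comparable sampling fractions, and at least two selected units per stratum. They continue to hold when the selected units are clusters of bounded size.

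\section{Adaptation and Its Price}\label{s5}

\subsection{Order four suffices}

\begin{theorem}\label{t1}
Suppose that (C1) to (C6) hold and that $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\Lambda$. Then
\[
\E\|\mh_{\widehat k}-m\|_2^2\le C\min_{k\in\mathcal K_1}\left\{L^2\Big(\frac kn\Big)^{2\alpha/d}+\frac1k\right\}+C\frac{\log n}n ,
\]
where $C$ depends only on $d$, $\Lambda$ and $\kappa$. If $L\le1$, the risk is at most $Cn^{-2\alpha/(2\alpha+d)}$, uniformly in $\alpha\in(0,1]$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pfix} in the Appendix, for all $k\in\mathcal K_1$,
\[
\|\mh_k-m\|_2^2\le b_k+\kappa_1/k+\Xi,\qquad b_k=CL^2(k/n)^{2\alpha/d},
\]
where $\kappa_1$ depends only on $\Lambda$, $\Xi\ge0$ and $\E\Xi\le Cn^{-1}\log n$. Take $\kappa_0=4\kappa_1$. Since $b_k$ is nondecreasing, $A(k)\le4b_k+4\Xi$.

If $\widehat k\ge k$, then $\|\mh_{\widehat k}-\mh_k\|_2^2\le A(\widehat k)+\kappa/k$. If $\widehat k<k$, this squared distance is at most $A(k)+\kappa/\widehat k$. By the definition of $\widehat k$, both bounds are at most $2A(k)+2\kappa/k$. The triangle inequality gives the first claim.

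For the second, take $k$ within a factor two of $\max\{\log n,n^{2\alpha/(2\alpha+d)}\}$. When the maximum is $\log n$, we have $\alpha\le C\log\log n/\log n$, so that $k^{2\alpha/d}\le C$.
\end{proof}

\begin{theorem}\label{t2}
Suppose that (C1) to (C5) hold. Then
\[
\E\|\mt_{\widehat K}-m\|_U^2\le\Big(1+\frac C{\log n}\Big)\min_{K\in\mathcal K_2}\left\{\E\|\mt_K-m\|_U^2+\frac{1}{fK\log n}\right\}+C\frac{(\log n)^C}n ,
\]
where $C$ depends only on $d$, $\Lambda$, $L$ and $\alpha$. If also $\Var(Y\mid X)\ge\sigma^2>0$ and $\max_{i\ne j}|\Delta_{ij}|\le\Lambda/n$, the term $1/(fK\log n)$ can be deleted, with $C$ depending on $\sigma$ as well.
\end{theorem}

\begin{proof}
We prove the inequality conditionally on the $X_i$; it can then be integrated. Write $k=fK$ and $\widetilde k=f\widehat K$. Let $\varepsilon_n$ stand for any quantity of the form $C(\log n)^C/n$. For each $K$, define vectors $u$ and $\rho$ by
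\begin{equation}\label{lin}
u_i=\eta^\top P_iY=\sum_jH_{ij}\eta_j\{Y_j-(HY)_i\},\qquad \mt_K(X_i)=(HY)_i+u_i+\rho_i ,
\end{equation}
and put
\[
B_K=\|Hm-m\|_U^2,\qquad \Phi_K=B_K+\E\|He\|_U^2+\E_p\|u\|_U^2,\qquad \Psi_K=\Phi_K+\delta/k,\qquad r_K=\|\rho\|_U^2 .
\]
Note that $\E\Phi_K=\E\|HY+u-m\|_U^2$.

Let $t=\min_K(B_K+1/k)$, a function of the $X_i$. We have $\E\|He\|_U^2\le1/K$ and, by Lemma~\ref{lvar}, $\E_p\|u\|_U^2\le\Lambda/k$. By \eqref{osc} in the Appendix, $B_K\le C(k/n)^\beta$ for a fixed $\beta>0$ and $K\le (N-1)/2$. Therefore
\begin{equation}\label{tt}
\delta t\le\min_K\Psi_K\le Ct,\qquad t\le Cn^{-\beta/(1+\beta)} .
\end{equation}

\emph{Step 1: the rule nearly minimizes $\Psi_K$.} We use the inequality $|z|\le x+z^2/x$ with $x=\delta^2(B_K+1/k)\le\delta\Psi_K$. Together with Proposition~\ref{pcrit}, it gives variables $T$ and $\Xi\ge0$, free of $K$, such that $\E\Xi\le C|\mathcal K_2|/(\delta^2n)\le\varepsilon_n$ and, for all $K$,
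\begin{equation}\label{unif}
|\Gamma(K)-T-\Phi_K|\le\delta\Psi_K+\Xi,\qquad \big|\|HY+u-m\|_U^2-\Phi_K\big|\le\delta\Psi_K+\Xi .
\end{equation}
It follows that
\begin{equation}\label{sel}
(1-\delta)\Psi_{\widehat K}\le(1+\delta)\min_K\Psi_K+2\Xi .
\end{equation}

\emph{Step 2: the remainder at $\widehat K$.} By \eqref{tt} and \eqref{sel}, $\delta/\widetilde k\le C_1t+4\Xi$ for a constant $C_1$. If $\delta/\widetilde k>2C_1t$, then $1/\widetilde k\le8\Xi/\delta$, and Proposition~\ref{prem}(a) bounds $r_{\widehat K}$ by a variable of expectation at most $\varepsilon_n$. Otherwise, $\widehat K$ lies in the non-random set $\{K:1/k\le2C_1t/\delta\}$. We then apply Proposition~\ref{prem}(b) and sum the variables $\Xi_K'$ over this set. Altogether,
\[
\E r_{\widehat K}\le C\delta^2\E\Psi_{\widehat K}+C|\mathcal K_2|(t/\delta)^{6/5}+\varepsilon_n\le C\delta^2\E\Psi_{\widehat K}+\varepsilon_n ,
\]
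because \eqref{tt} gives $|\mathcal K_2|(t/\delta)^{6/5}\le C\delta^3t\le C\delta^2\Psi_{\widehat K}$. Now apply
\begin{equation}\label{young}
\|a+b\|_U^2\le(1+\delta)\|a\|_U^2+2\delta^{-1}\|b\|_U^2
\end{equation}
to \eqref{lin}. With \eqref{unif} and \eqref{sel}, this yields
\[
\E\|\mt_{\widehat K}-m\|_U^2\le(1+C\delta)\E\min_K\Psi_K+\varepsilon_n .
\]

\emph{Step 3: comparison with a fixed $K$.} If $k<\delta^{-15}$, then $\delta/k>\delta^{16}\ge\min_{K'}\Psi_{K'}$ by \eqref{tt}. If $k\ge\delta^{-15}$, Proposition~\ref{prem}(b) gives $\E r_K\le C\delta^3/k+\varepsilon_n$, and \eqref{young} gives
\[
\E\Psi_K\le(1+C\delta)\{\E\|\mt_K-m\|_U^2+\delta/k\}+\varepsilon_n .
\]
This proves the first claim.

\emph{Step 4: deleting the penalty.} Under the additional assumptions, $\E\|He\|_U^2\ge\sigma^2/K$ and $\E|P_iY|^2\ge\sigma^2/(2K)$. Also $\Delta_{jj}\ge\{1/(\Lambda f)-1\}_+$, and the off-diagonal entries of $\Delta$ contribute at least $-\Lambda/n$ to $\E_pu_i^2$. Hence $\E\Phi_K\ge\sigma^2/(2\Lambda k)-\Lambda/n$. Since $k\ge\log n$, Proposition~\ref{prem}(b) gives
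\[
\E\|\mt_K-m\|_U^2\ge\tfrac12\E\Phi_K-\E r_K\ge\frac{\sigma^2}{8\Lambda k}-\varepsilon_n
\]
for large $n$. Thus $\delta/k$ is absorbed in the other terms.
\end{proof}

\subsection{Order three does not suffice}

In this subsection and the next, $X$ is uniform on $[0,1]^d$ and $n\le N/2$ is an integer. A \emph{plan of order $r$} consists of a law of $(X,Z)$ and a design of fixed size $n$ with two properties. The design depends only on the frame $(X_i,Z_i)_{i\in U}$, and its inclusion probabilities of orders $1,\dots,r$ equal those of srswor for every frame. Such a design is non-informative.

Let $\mathcal P_\alpha$ be the set of conditional laws of $Y\in[0,1]$ given $(X,Z)$ for which (C2) holds with $L=1$. Let $\mathcal P_*$ be the set of those for which $m\equiv1/2$. An estimator $\check m$ may use the plan, the whole frame, $S$ and $(Y_i)_{i\in S}$. Put
\[
R_\alpha(\check m)=\sup_{\mathcal P_\alpha}\E\|\check m-m\|^2,\qquad R_*(\check m)=\sup_{\mathcal P_*}\E\|\check m-m\|^2 ,
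\]
where the norm is either $\|\cdot\|_2$ or $\|\cdot\|_U$. Under every plan of order two, Proposition~\ref{pfix}(a) gives, for each integer $k\in[\log n,n]$ with $k\ge n^{2\alpha/(2\alpha+d)}$,
\begin{equation}\label{fixed}
(n/k)^{2\alpha/d}R_\alpha(\mh_k)+kR_*(\mh_k)\le C .
\end{equation}
This is the usual trade-off for a fixed $k$. Under srswor, a data-driven choice makes both terms tend to zero for a wide range of $k$. The next theorem shows that this can be impossible at order three.

\begin{theorem}\label{t3}
Let $\alpha\in(0,1]$. There are constants $c,C_0>0$, depending only on $d$ and $\alpha$, with the following property. For every $k$ with $C_0n^{2\alpha/(2\alpha+d)}\le k\le n$, there is a plan of order three under which every estimator satisfies, in either norm,
\[
(n/k)^{2\alpha/d}R_\alpha(\check m)+kR_*(\check m)\ge\frac c{1+f\log n}.
\]
\end{theorem}

The idea is to sample, in each small cube of the covariate space, only the units whose design variable lies in a random hyperplane over the field $\F$. Two populations that agree on these hyperplanes cannot be told apart. We arrange for one to have a signal and for the other to have none.

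\begin{proof}
\emph{Step 1: the frame.} Let $\mu_0$ be the constant of Lemma~\ref{lmix}. Put $q=\lceil(n/k)^{1/d}\rceil$ and divide $[0,1]^d$ into $J=q^d$ equal cubes. Let $j(x)$ be the index of the cube containing $x$. Let $s$ be the least positive integer with $2^s\ge q^\alpha$, and let $\ell$ be the largest integer with $J2^\ell\le n/(24\mu_0)$. Then
\begin{equation}\label{sizes}
4^s\le16(n/k)^{2\alpha/d},\qquad \frac{k}{48\mu_02^d}\le2^\ell\le k .
\end{equation}
For $C_0$ large enough, this gives $\ell\ge2s+1$.

Let $Z=(Z',Z'')$, where $Z'$ is Bernoulli$(1/8)$, $Z''$ is uniform on $\F^\ell$, and $X,Z',Z''$ are independent. Call unit $i$ \emph{marked} if $Z_i'=1$. For each pair $(j,z)$, the number of marked units with $j(X_i)=j$ and $Z_i''=z$ is binomial with mean at most $6\mu_0/f$. Let $\mathcal F$ be the event that all these numbers are at most $36\mu_0/f+2\log_2n$ and that at most $N/4$ units are marked. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. With Chebyshev's inequality, this gives $\Pr(\mathcal F^c)\le1/n+7/N$. Outside $\mathcal F$ we use srswor.

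On $\mathcal F$, the \emph{cell} $\nu=(j,z)$ consists of the marked units just described and of $\lceil\mu_0/f\rceil$ unmarked units. The latter are assigned by label so that the cells are disjoint, which takes at most $N/12$ unmarked units. The union $U_1$ of the cells has size $N_1\le N/3$. If $N_\nu$ is the size of cell $\nu$ and $\mu_\nu=fN_\nu$, then
\[
\mu_0\le\mu_\nu\le\mu^*:=38\mu_0+2f\log_2n .
\]
Put $h=1/(16\mu^*)$.

\emph{Step 2: the design.} Let $M_\nu$ be a random rounding of $2\mu_\nu$ to an adjacent integer, with mean $2\mu_\nu$. Let $A_\nu$ be the equal mixture of the point mass at $0$ and the law of $M_\nu$. It has mean $\mu_\nu$, variance at most $2\mu_\nu^2$, and third central moment at most $\mu_\nu$ in absolute value. Lemma~\ref{lmix} gives a law $Q_\nu$ on the integers in $[0,2\mu_\nu]$ such that $hA_\nu+(1-h)Q_\nu$ has the first three moments of ${\rm Bin}(N_\nu,f)$.

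Under srswor, $|S\cap U_1|$ is hypergeometric with mean $fN_1$ and variance in $[fN_1/3,fN_1]$. Its third central moment is its variance times $(1-2N_1/N)(N-2n)/(N-2)$. Lemma~\ref{lmix} gives a law $Q_0$ on the integers in $[0,2fN_1]$ such that $\frac18{\rm Bin}(N_1,f)+\frac78Q_0$ has the same first three moments as this hypergeometric law.

Select $S\cap U_1$ in one of three ways.
\begin{enumerate}[(i)]
\item With probability $7/8$, draw a size from $Q_0$ and take an srswor of that size from $U_1$.
\item With probability $(1-h)/8$, draw independent sizes $T_\nu\sim Q_\nu$.
\item With probability $h/8$, draw $\omega\in\F^\ell$ and $\varsigma\in\F^J$ uniformly, and draw the $M_\nu$, all independently. For $\nu=(j,z)$, set $T_\nu=M_\nu$ if $\omega\cdot z=\varsigma_j$ and $T_\nu=0$ otherwise.
\end{enumerate}
In cases (ii) and (iii), take independent srswor samples of sizes $T_\nu$ from the cells. These steps are feasible because $f\le1/2$. In all cases $|S\cap U_1|\le3fN_1\le n$, and $n\le N-N_1$. We complete the sample to size $n$ by srswor from $U\setminus U_1$.

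\emph{Step 3: the plan has order three.} Any three distinct linear forms $(\omega,\varsigma)\mapsto\omega\cdot z+\varsigma_j$ are linearly independent. Indeed, a sum of one or three of them contains some $\varsigma_j$ an odd number of times, and a sum of two distinct ones is nonzero. In case (iii), the $T_\nu$ are therefore three-wise independent with laws $A_\nu$.

A monomial of degree at most three in the $T_\nu$ involves at most three cells, and at most one of them with an exponent above one. The means are $\mu_\nu$ in both (ii) and (iii). Hence, given that (ii) or (iii) occurs, the monomial has the same expectation as for independent ${\rm Bin}(N_\nu,f)$ variables. Given this event, any $r\le3$ units of $U_1$ are thus selected with probability $f^r$. By the choice of $Q_0$, the unconditional inclusion probabilities within $U_1$ agree with srswor up to order three.

Finally, given $S\cap U_1$, the probability of selecting at most three given units of $U$ is a polynomial of degree at most three in $(I_i)_{i\in U_1}$. It is the same polynomial as under srswor. So all inclusion probabilities of order at most three agree.

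\emph{Step 4: the populations.} Let $g(x)\in[0,1/2]$ be $q$ times the distance from $x$ to the boundary of its cube. Then $\|g\|_2^2$ is a positive constant depending only on $d$. For $\tau\in\{-1,1\}^J$, the increments of $\tau_{j(x)}g(x)$ are at most $\min(1,q|x-x'|)\le q^\alpha|x-x'|^\alpha$. For $\theta\in\F^\ell$, put
\[
\phi_\theta(z)=(-1)^{z_1z_2+z_3z_4+\dots+z_{2s-1}z_{2s}+\theta\cdot z}.
\]
Under the law indexed by $(\theta,\tau)$, the variable $Y$ is binary with
\[
\Pr(Y=1\mid X,Z)=\tfrac12+Z'\,\tau_{j(X)}\,g(X)\,\phi_\theta(Z'').
\]
Let $V$ be the subspace of those $\theta$ that vanish after coordinate $2s$, so that $|V|=4^s$. The average of $(-1)^{z_1z_2+\theta_1z_1+\theta_2z_2}$ over $\F^2$ is $\pm1/2$. The average of $\phi_\theta$ is therefore $\pm2^{-s}$ for $\theta\in V$, and $0$ otherwise. Consequently,
\[
m(x)=\tfrac12\pm2^{-s-3}\tau_{j(x)}g(x)\quad\text{if }\theta\in V,\qquad m\equiv\tfrac12\quad\text{if }\theta\notin V .
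\]
The first laws belong to $\mathcal P_\alpha$ and the second to $\mathcal P_*$.

\emph{Step 5: the risk.} Let $\psi(\theta,\tau)$ be the risk of $\check m$ given the frame and all the random choices of the design. The joint law of these conditioning variables does not depend on $(\theta,\tau)$. Consider the event that $\mathcal F$ holds, case (iii) occurs, and $\omega\notin V$. Given a frame in $\mathcal F$, it has probability at least $h/16$.

On this event, every sampled marked unit satisfies $\omega\cdot Z_i''=\varsigma_{j(X_i)}$. Put $\tau'_j=(-1)^{\varsigma_j}\tau_j$. The parameters $(\theta,\tau)$ and $(\theta+\omega,\tau')$ then give exactly the same conditional law to $(Y_i)_{i\in S}$. If $\theta\in V$, then $\theta+\omega\notin V$, and the two regression functions are at distance $2^{-s-3}\|g\|$. Hence
\[
\psi(\theta,\tau)+\psi(\theta+\omega,\tau')\ge\tfrac12\,4^{-s-3}\|g\|^2 .
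\]
Sum over $\theta\in V$ and average over $\tau$. The map $\tau\mapsto\tau'$ is a bijection and $V+\omega$ is disjoint from $V$, so
\[
\sum_{\theta\in\F^\ell}2^{-J}\sum_\tau\psi(\theta,\tau)\ge\frac{\|g\|^2}{128}.
\]
In either norm, $\E(\mathbf 1_{\mathcal F}\|g\|^2)\ge\|g\|_2^2-\Pr(\mathcal F^c)\ge c$. Taking expectations gives $4^sR_\alpha(\check m)+2^\ell R_*(\check m)\ge ch$. We conclude with \eqref{sizes}.
\end{proof}

\subsection{The price of adaptation}

The rate $n^{-2\alpha/(2\alpha+d)}$ is the minimax rate for i.i.d.\ data. If $\alpha$ is known, it is attained under every plan of order two. With the norm $\|\cdot\|_2$, define the price of not knowing $\alpha$ as
\[
\Pi_r=\sup_{\text{plans of order }r}\ \inf_{\check m}\ \sup_{0<\alpha\le1}\ n^{2\alpha/(2\alpha+d)}R_\alpha(\check m).
\]

\begin{corollary}\label{cor}
The following hold with constants depending only on $d$.
\begin{enumerate}[(a)]
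\item $\Pi_r\le C$ for $r\ge4$, whereas
\[
\frac{c\,n^{1/(d+2)^2}}{1+f\log n}\le\Pi_3\le\Pi_2\le C\,n^{1/(d+2)^2}.
\]
The last bound is attained by $\mh_k$ with a deterministic $k$.
\item There is a plan of order three such that, in either norm, every estimator satisfies
\[
\E\|\check m-m\|^2\ge\frac{c\,n^{2d/(d+2)^2}}{1+f\log n}\left\{\min_{1\le k\le n}\E\|\mh_k-m\|^2+\frac1n\right\}
\]
for some law in $\mathcal P_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The bound for $r\ge4$ is Theorem~\ref{t1}. Put $a=1/(d+2)$ and $k=\lceil n^{2a-a^2}\rceil$. For $\alpha\in(0,1]$, let $\gamma=2\alpha/(2\alpha+d)\le2a$. We have $n^\gamma/k\le n^{a^2}$ and
\[
n^\gamma(k/n)^{2\alpha/d}\le Cn^{\gamma-\gamma(1-a)^2/(1-\gamma)}=Cn^{a^2-(\gamma-a)^2/(1-\gamma)} .
\]
Proposition~\ref{pfix}(a) now gives $\Pi_2\le Cn^{a^2}$. For the lower bound, apply Theorem~\ref{t3} with this $k$ and $\alpha=d/(2d+2)$, for which $\gamma=a$. Since $\mathcal P_*\subset\mathcal P_1$, it gives $n^aR_\alpha+n^{2a}R_1\ge cn^{a^2}/(1+f\log n)$.

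(b) Put $\lambda=2d/(d+2)^2$. Theorem~\ref{t3} with $\alpha=1$ and $k=n^{1-\lambda}$ gives
\[
n^{2/(d+2)}R_1+nR_*\ge cn^\lambda/(1+f\log n).
\]
By Proposition~\ref{pfix}(a), the quantity in braces is at most $Cn^{-2/(d+2)}$ on $\mathcal P_1$ and at most $C/n$ on $\mathcal P_*$.
\end{proof}

When $f=O(1/\log n)$, the bounds in (a) match up to constants, as do \eqref{fixed} and Theorem~\ref{t3}. For $d=2$, the factor in (b) is then of order $n^{1/4}$. The plans of Theorem~\ref{t3} satisfy all our conditions except (C5). Hence (C5) cannot be replaced, in Theorem~\ref{t1} or~\ref{t2}, by any condition on inclusion probabilities of order at most three that srswor satisfies.

\section{Closing Remarks}\label{s6}

Conditions of order two control the $k$-NN regressor when $k$ is fixed in advance. A guarantee for a data-driven $k$ needs order four, and order four is enough. A design that is interchangeable with srswor for estimating totals may therefore be much worse for fitting a tuned nonparametric model.

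Several questions remain. We do not know whether the factor $1+f\log n$ in Theorem~\ref{t3} can be removed when the sampling fraction is constant. The designs of that theorem are built for the purpose: they show what low-order inclusion probabilities cannot guarantee, and we do not claim that designs in common use behave in this way. Our positive results concern integrated error, and they do not cover systematic sampling with one random start or clusters of unbounded size. Finally, we have not studied the two rules numerically.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7.

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.}, 58.

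An, Z., Dagdoug, M., and Haziza, D. (2026). Variable selection for linear regression imputation in surveys. arXiv:2603.04576.

Baraud, Y. (2000). Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields}, 117.

Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.

Boistard, H., Lopuha\"a, H. P., and Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. \emph{Ann. Statist.}, 45.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Breidt, F. J. and Opsomer, J. D. (2000). Local polynomial regression estimators in survey sampling. \emph{Ann. Statist.}, 28.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24.

Chakrabarti, M. C. (1963). On the use of incidence matrices of designs in sampling from finite populations. \emph{J. Indian Statist. Assoc.}, 1.

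Chen, J. Y., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. \emph{NeurIPS}. arXiv:1911.03605.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39.

Hasler, C. (2026). Consistency of the $k$-nearest neighbor regressor under complex survey designs. arXiv preprint.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.}, 15.

Opsomer, J. D. and Miller, C. P. (2005). Selecting the amount of smoothing in nonparametric regression estimation for complex surveys. \emph{J. Nonparametr. Stat.}, 17.

Opsomer, J. D., Wang, Y., and Yang, Y. (2001). Nonparametric regression with correlated errors. \emph{Statist. Sci.}, 16.

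Rothaus, O. S. (1976). On ``bent'' functions. \emph{J. Combin. Theory Ser. A}, 20.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10.

Toth, D. and Eltinge, J. L. (2011). Building consistent regression trees from complex sample data. \emph{J. Amer. Statist. Assoc.}, 106.

Wieczorek, J., Guerin, C., and McMahon, T. (2022). $K$-fold cross-validation for complex sample surveys. \emph{Stat}, 11.

Wynn, H. P. (1977). Convex sets of finite population plans. \emph{Ann. Statist.}, 5.

Zhang, L.-C., Tam, S.-M., Sanguiao-Sande, L., Yung, W., and Holmberg, A. (2026). On design-unbiased algorithmic machine learning. arXiv:2606.28795.

}

\section*{Appendix: Lemmas~\ref{lvar} and~\ref{lmix} and Propositions~\ref{pdes} to~\ref{prem}}

We use two identities, which follow from $I_i^2=I_i$ and the definition of $\zeta_{ij}$:
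\begin{equation}\label{id}
\eta_i^2=(\pi_i^{-1}-2)\eta_i+\Delta_{ii},\qquad
\eta_i\eta_j=(1+\Delta_{ij})\zeta_{ij}+\Delta_{ij}(1+\eta_i+\eta_j)\quad(i\ne j).
\end{equation}
Call an $N\times N$ matrix \emph{$K$-local} if its entries are at most $C/K$ in absolute value and its absolute row and column sums are at most $C$. Its operator norm is then at most $C$, and its squared entries sum to at most $CN/K$. Sums and products of two $K$-local matrices are $K$-local.

\begin{lemma}\label{lvar}
Under (C4), $\E_p(b^\top\eta)^2\le\Lambda|b|^2/f$. Under (C3) to (C5), every symmetric matrix $Q$ satisfies
\begin{equation}\label{vq}
\Var_p(\eta^\top Q\eta)\le Cf^{-2}\Big\{\sum_{i,j}Q_{ij}^2+f^{-1}\sum_i\max_jQ_{ij}^2\Big\}.
\end{equation}
If $Q$ is $K$-local and $k=fK\ge1$, then $T=N^{-1}\eta^\top Q\eta$ has $\Var_pT\le C/(nk)$. For every $x>0$,
\begin{equation}\label{exc}
T\le\E_pT+x/k+\Xi,\qquad \Xi\ge0,\quad \E_p\Xi\le C/(xn).
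\end{equation}
Here $b$ and $Q$ may depend on the population.
\end{lemma}

\begin{proof}
By (C4), the operator norm of $\Delta$ is at most $\Lambda/f$. This is the first claim. By \eqref{id}, the centered quadratic form equals
\[
\sum_{i\ne j}Q_{ij}(1+\Delta_{ij})\zeta_{ij}+b^\top\eta,\qquad |b_i|\le Cf^{-1}\max_j|Q_{ij}| .
\]
Apply the first claim to the linear term. Apply (C5) to the other term, using $(1+\Delta_{ij})^2/\pi_{ij}\le\Lambda^2f^{-2}(1+|\Delta_{ij}|)$ and (C4). This gives \eqref{vq}, and the bound on $\Var_pT$ follows. For \eqref{exc}, take $\Xi=k(T-\E_pT)^2/x$.
\end{proof}

In the next statement, $f$ is a parameter of (C3) to (C5). Changing it by a bounded factor only changes $\Lambda$.

\begin{proposition}\label{pdes}
Conditions (C3) to (C5) hold, with a larger constant, in each of the following cases.
\begin{enumerate}[(a)]
\item The design satisfies (C3) and \eqref{blr}.
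\item Any number of strata are sampled independently, with designs that satisfy (C3) to (C5) for the same $f$ and $\Lambda$.
\item Clusters of bounded size are selected with a design that satisfies (C3) to (C5), and are fully observed.
\end{enumerate}
\end{proposition}

\begin{proof}
Conditions (C3) and (C4) are immediate in each case, so we check (C5).

(a) Put $c_{ij}=a_{ij}/(1+\Delta_{ij})$, so that $|c_{ij}|\le C|a_{ij}|$ by (C3). By \eqref{id},
\[
\sum_{i\ne j} a_{ij}\zeta_{ij}=\sum_{i\ne j} c_{ij}\eta_i\eta_j-\sum_{i\ne j} c_{ij}\Delta_{ij}(1+\eta_i+\eta_j).
\]
Expand the square of the first sum on the right. By \eqref{id} and \eqref{blr}, the moments with two, three and four distinct indices are at most $C/f^2$, $C/(fn)$ and $C/n^2$. By the Cauchy--Schwarz inequality, the corresponding absolute coefficients add up to at most $C$, $CN$ and $CN^2$ times $\sum c_{ij}^2$. The second moment is thus at most $Cf^{-2}\sum c_{ij}^2$. The second sum obeys the same bound, by $|\Delta_{ij}|\le C/n$ and the first part of Lemma~\ref{lvar}. Finally, $\pi_{ij}\le Cf^2$ for $i\ne j$.

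(b) The sums within strata are independent and centered, so their second moments add. For units in different strata, $\zeta_{ij}=\eta_i\eta_j$. The sums attached to different unordered pairs of strata are uncorrelated. Each has second moment at most $Cf^{-2}\sum a_{ij}^2$, because the covariance matrices of both strata have norm at most $\Lambda/f$. For these pairs, $\pi_{ij}\le\Lambda^2f^2$.

(c) For units in different clusters, $\zeta_{ij}$ equals the corresponding variable of the cluster design. Within a cluster, $\zeta_{ij}=-\eta_i$ and $\pi_{ij}\le\Lambda f$. Collect the coefficients by clusters and apply the Cauchy--Schwarz inequality. Then use (C5) for the first kind of term and the first part of Lemma~\ref{lvar} for the second.
\end{proof}

\begin{proposition}\label{pfix}
Suppose that (C1) to (C4) and (C6) hold, and let $k\in[\log n,n]$ be an integer. Put $b_k=CL^2(k/n)^{2\alpha/d}$. The constants $C$ depend only on $d$ and $\Lambda$.
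\begin{enumerate}[(a)]
\item In either norm, $\E\|\mh_k-m\|^2\le b_k+C/k$.
\item If (C5) also holds, then $\|\mh_k-m\|_2^2\le b_k+\kappa_1/k+\Xi_k$, where $\kappa_1$ depends only on $\Lambda$, $\Xi_k\ge0$ and $\E\Xi_k\le C/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $K=k/f\ge\log N$ and $r^*=\min(N,\lceil\Lambda K\rceil)$. Let $\mathcal N^*(x)$ consist of the $r^*$ population units nearest to $x$. Let $\mathcal E$ be the event that, for all $x$, these units lie within $C(k/n)^{1/d}$ of $x$. If $32\Lambda r^*>N$, this event is certain for a suitable $C$. Otherwise, divide $[0,1]^d$ into equal cubes with volume between $32\Lambda r^*/N$ and $2^d$ times this value. By (C6) and Chernoff's bound, a given cube contains fewer than $r^*$ units with probability at most $e^{-4r^*}\le N^{-4}$. So $\Pr(\mathcal E^c)\le1/N$. The loss is at most one, and we may therefore condition on covariates in $\mathcal E$.

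Let $\mathcal N(x)$ be the shortest initial list of population units whose $\pi_j$ add up to at least $k$. Its size lies between $K/\Lambda$ and $r^*$. Let $\bar Y(x)$ be its mean response, and put
\[
u(x)=\frac1K\sum_{j\in\mathcal N(x)}\eta_j\{Y_j-\bar Y(x)\},\qquad v(x)=\frac1k\sum_{j\in\mathcal N(x)}\pi_j\eta_j .
\]
The sets $S_k(x)$ and $S\cap\mathcal N(x)$ are nested. They differ by at most $k|v(x)|+1$ units, each of weight at most $\Lambda/f$. The sum of $w_j\{Y_j-\bar Y(x)\}$ over the second set is $Ku(x)$. If $|S|\ge k/2$, the denominator of $\mh_k(x)$ is at least $K/(2\Lambda)$. If $|S|<k/2$, then $|v(x)|\ge1/2$. In both cases,
\[
|\mh_k(x)-\bar Y(x)|\le2\Lambda^2\{|u(x)|+|v(x)|+1/k\}.
\]
Let $M(x)$ be $K^{-1}$ times the largest absolute partial sum of the $e_j$ along the list $\mathcal N^*(x)$. Then
\[
|\bar Y(x)-m(x)|\le CL(k/n)^{\alpha/d}+\Lambda M(x).
\]
By Lemma~\ref{lvar}, $\E_pu(x)^2$ and $\E_pv(x)^2$ are at most $2\Lambda^4/k$. By Doob's inequality, $\E M(x)^2\le2\Lambda/k$. These bounds hold at every $x$, which proves (a).

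On $\mathcal E$, the set $\{x:j\in\mathcal N^*(x)\}$ has volume at most $CK/N$ for every $j$. Hence $\|u\|_2^2$ and $\|v\|_2^2$ have the form $N^{-1}\eta^\top Q\eta$ with $Q$ $K$-local. We apply \eqref{exc} to them with $x=1$.

The same volume bound and the Cauchy--Schwarz inequality give $\|M\|_2\le C|e|/\sqrt N$. Since $\|M\|_2$ is a seminorm in $e$, it is a convex and $(C/\sqrt N)$-Lipschitz function of the $Y_j$. A convex $\lambda$-Lipschitz function of independent variables in $[0,1]$ has variance at most $\lambda^2$; this is the convex Poincar\'e inequality (Boucheron et al., 2013, Chapter~3). Therefore
\[
\|M\|_2^2\le4\Lambda/k+2(\|M\|_2-\E\|M\|_2)^2 ,
\]
and the last term has expectation at most $C/N$. This proves (b).
\end{proof}

The next two propositions use the notation of the proof of Theorem~\ref{t2}. In particular, $K\in\mathcal K_2$, $k=fK$, and expectations are conditional on the $X_i$, which are distinct by (C1). We need two geometric facts.

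First, $H$ is $K$-local, by the cone argument of Stone (1977). Cover $\mathbb R^d$ by finitely many cones with apex $X_j$ and angular diameter less than $\pi/3$. If two other points lie in one cone, the one farther from $X_j$ (either one, in case of a tie) is strictly closer to the other point than to $X_j$. So at most $K$ units in each cone have $j$ among their $K$ nearest neighbors.

Second, for $K\le(N-1)/2$, let $o_i\le1$ be the oscillation of $m$ over unit $i$ and its $2K$ nearest neighbors. Divide $[0,1]^d$ into at most $Cy^{-d}$ cubes of diameter at most $y\le1$. The cubes with at most $2K$ units contain at most $CKy^{-d}$ units in total. All other units have $o_i\le2Ly^\alpha$. Taking $y=(K/N)^{1/(2\alpha+d)}$ and $\beta=2\alpha/(2\alpha+d)$ gives
\begin{equation}\label{osc}
B_K\le\|o\|_U^2\le C(k/n)^\beta .
\end{equation}

\begin{proposition}\label{pcrit}
Suppose that (C1) and (C3) to (C5) hold. There is a random variable $T$, free of $K$, such that $\|HY+u-m\|_U^2-\Phi_K$ and $\Gamma(K)-T-\Phi_K$ have second moments at most $C(B_K+1/k)/n$.
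\end{proposition}

\begin{proof}
Call a variable \emph{small} if its second moment obeys this bound. Put $b=Hm-m$. The $e_j$ are independent, centered and bounded, so $\Var(e^\top Qe)\le C\sum Q_{jl}^2$ for every fixed $Q$. The matrix $H$ is $K$-local with zero diagonal. It follows that
\[
\langle b,He\rangle_U,\qquad \langle b,e\rangle_U,\qquad \langle e,He\rangle_U,\qquad \|He\|_U^2-\E\|He\|_U^2
\]
are small. Hence so is $\|HY-m\|_U^2-B_K-\E\|He\|_U^2$.

Next, $\|u\|_U^2=N^{-1}\eta^\top Q\eta$ with $|Q_{jl}|\le(H^\top H)_{jl}$. By Lemma~\ref{lvar}, $\|u\|_U^2-\E_p\|u\|_U^2$ is small. The same lemma gives $\E_p\langle HY-m,u\rangle_U^2\le C\|HY-m\|_U^2/n$, so this cross term is small. The first claim follows.

For the second, put $\Omega=G+D$. We have
\[
N^{-1}Y^\top\Omega Y=\|HY-m\|_U^2+\E_p\|u\|_U^2-2\langle e,b+He\rangle_U+\|e\|_U^2-\|Y\|_U^2 .
\]
This equals $\Phi_K+\|e\|_U^2-\|Y\|_U^2$ up to a small variable. Moreover,
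\begin{equation}\label{hoef}
\Gamma(K)-\frac{Y^\top\Omega Y}N=\frac1N\sum_{j\ne l}\Omega_{jl}Y_jY_l\zeta_{jl}+\frac1N\sum_j\eta_j\{2Y_j(\Omega Y)_j-\Omega_{jj}Y_j^2\}.
\end{equation}
The entries of $\Delta h_i$ are at most $\Lambda/k$ in absolute value, so
\[
|D_{jl}|\le(H^\top H)_{jl}\,(|\Delta_{jl}|+3\Lambda/k).
\]
Thus the absolute row sums of $D$ are at most $C/k$, and $|\Omega_{jl}|\le Q'_{jl}+C|\Delta_{jl}|/K$ for a $K$-local matrix $Q'$. By (C3), $|\Delta_{jl}|/\pi_{jl}\le1/(\pi_j\pi_l)+1/\pi_{jl}\le Cf^{-2}$. By (C4) and (C5), the first term on the right of \eqref{hoef} therefore has second moment at most
\[
\frac C{N^2}\Big(\frac N{Kf^2}+\frac N{K^2f^3}\Big)\le\frac C{nk}.
\]
For the second term, write
\[
\Omega Y+m=(H-I)^\top b+Ge+DY .
\]
This gives $\E\|\Omega Y+m\|_U^2\le C(B_K+1/k)$. Also $|\Omega_{jj}|\le C/k$. By Lemma~\ref{lvar}, the second term equals $-2N^{-1}\sum_j\eta_jY_jm(X_j)$ up to a small variable. The claim holds with
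\[
T=\|e\|_U^2-\|Y\|_U^2-2N^{-1}\sum_j\eta_jY_jm(X_j).\qedhere
\]
\end{proof}

\begin{proposition}\label{prem}
Suppose that (C1) to (C5) hold. There are nonnegative variables $\Xi_K$ and $\Xi_K'$ such that
\begin{enumerate}[(a)]
\item $r_K\le C/k+\Xi_K$, with $\E\Xi_K\le C/n$;
\item $r_K\le C\delta^3/k+\Xi_K'$, with $\E\Xi'_K\le Ck^{-6/5}+C\delta^{-3/\beta}/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $v=H\eta$ and $\bar\eta=N^{-1}\sum_j\eta_j$, so that $\E_p\bar\eta^2\le\Lambda/n$. Fix $i$ and relabel the units $0,1,\dots,N-1$ by their distance to $X_i$, with $0$ for $i$ itself. Put
\[
z_s=Y_s-(HY)_i,\qquad W_r=\sum_{s=0}^rw_s,\qquad M_r=\sum_{s=0}^rw_sz_s .
\]
Then $W_K=K+Kv_i+w_0$ and $M_K=Ku_i+w_0z_0$.

Let $\tau$ be the first $r$ with $W_r\ge K$, or $N-1$ if there is none. In both cases $|W_\tau-K|\le\Lambda/f+K|\bar\eta|$. We have $M_\tau=W_\tau\{\mt_K(X_i)-(HY)_i\}$, and the factor in braces is at most one in absolute value. The weights are nonnegative and $|z_s|\le1$, so $|M_\tau-M_r|\le|W_\tau-W_r|$. Combining these facts gives, for every $r$,
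\begin{equation}\label{rem}
|\rho_i|\le\frac{|W_r-K|+|M_r-M_K|}K+\frac{3\Lambda}k+2|\bar\eta| .
\end{equation}
With $r=K$, we get $|\rho_i|\le|v_i|+4\Lambda/k+2|\bar\eta|$. Since $\E_p\|v\|_U^2\le\Lambda/k$ and $H^\top H$ is $K$-local, (a) follows from \eqref{exc}.

If $k<32$ or $K>(N-1)/2$, then (b) follows from (a). Otherwise, put $q=\lceil Kk^{-3/5}\rceil$ and $J=\lceil k^{1/5}\rceil$. Then
\[
Kk^{-2/5}\le Jq\le4Kk^{-2/5}\le K .
\]
Round $-Kv_i/q$ towards zero and truncate it to $[-J,J]$. The resulting integer $g$ satisfies
\[
|gq|\le K|v_i|,\qquad |Kv_i+gq|\le q+K(|v_i|-k^{-2/5})_+\le q+Kk^{2/5}v_i^2 .
\]
Use \eqref{rem} with $r=K+gq$, and write $\sum^g$ for $\sum_{s\le r}-\sum_{s\le K}$. Then
\begin{align*}
W_r-K&=w_0+(Kv_i+gq)+\textstyle\sum^g\eta_s,\\
M_r-M_K&=\textstyle\sum^g\eta_sz_s+\sum^g\{e_s-(He)_i\}+\sum^g\{m(X_s)-(Hm)_i\}.
\end{align*}
The last sum is at most $Ko_i|v_i|$ in absolute value. For each fixed $g\in[-J,J]$, the other three sums have second moments at most $CJq/f$, by Lemma~\ref{lvar} and the independence of the $e_s$. Their maxima over $g$, divided by $K$, therefore have second moments at most $CJ^2q/(fK^2)\le Ck^{-6/5}$. Also $(q/K)^2\le4k^{-6/5}$. Inequality \eqref{vq} with $Q=h_ih_i^\top$ gives $\E_pv_i^4\le C/k^2$, so that $\E_p(k^{2/5}v_i^2)^2\le Ck^{-6/5}$. Hence
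\[
r_K\le\frac2N\sum_io_i^2v_i^2+\Xi'',\qquad \Xi''\ge0,\quad\E\Xi''\le C(k^{-6/5}+1/n).
\]
The first term is a quadratic form in $\eta$ of the type covered by \eqref{exc}. By \eqref{osc}, its design mean is at most
\[
C(k/n)^\beta/k\le C\delta^3/k+C\delta^{-3/\beta}/n ,
\]
as is seen by separating the cases $(k/n)^\beta\le\delta^3$ and $(k/n)^\beta>\delta^3$. Applying \eqref{exc} with $x=\delta^3$ proves (b).
\end{proof}

\begin{lemma}\label{lmix}
There is an absolute constant $\mu_0\ge1$ with the following property. Let $P$ and $A$ be laws with the same mean $\mu\ge\mu_0$ and with third central moments at most $\mu$ in absolute value. Suppose that $\Var(P)\in[\mu/3,\mu]$, $0<h\le1/8$ and $h\Var(A)\le\mu/8$. Then there is a law $Q$ on the integers in $[0,2\mu]$ such that $hA+(1-h)Q$ has the same first three moments as $P$.
\end{lemma}

\begin{proof}
The law $Q$ must have mean $\mu$, variance
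\[
v=\frac{\Var(P)-h\Var(A)}{1-h}\in[\mu/5,2\mu],
\]
and a prescribed third central moment of absolute value at most $2\mu$. We look for it on the four integers $\lfloor\mu+a\sqrt v\rfloor$ with $a\in\{-2,-\frac12,\frac12,2\}$. For large $\mu$, these are distinct and lie in $[0,2\mu]$. The four masses solve a Vandermonde system. After centering by $\mu$ and scaling by $\sqrt v$, the nodes differ from the values $a$ by $O(\mu^{-1/2})$. The required moments of orders zero to three differ from $(1,0,1,0)$ by $O(\mu^{-1/2})$. Both error bounds have absolute constants. The limiting system is invertible, with solution $(0.1,0.4,0.4,0.1)$. By continuity, all four masses are positive once $\mu$ exceeds an absolute constant.
\end{proof}

\end{document}
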